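# On the Complexity of Equality Constrained Global Optimization with a Random Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the order of the number of function evaluations needed to calculate, to within $\varepsilon$, the minimum of $f(x)$ subject to $x\in[0,1]^n$, $g(x)=b\in\mathbb R^m$. Here $1\le m<n$, the functions $f$ and $g$ have Hölder smoothness $t$ and $s$ with $1\le t\le s$, the vector $b$ is uniformly distributed in a cube, and a small fixed probability of failure is allowed. For a single constraint the order is $\varepsilon^{-\kappa/t}$, where $\kappa=\max(n-1,\,n(n-s)/s)$. For Lipschitz data this is $\varepsilon^{-n(n-1)}$, and it is attained by minimizing a sharp augmented Lagrangian. For two or more constraints the order is $\varepsilon^{-(n-m)/t}$ if $2s\ge n-m+2$. Below this threshold no method solves the problem, even with an unbounded number of evaluations.

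**Key words:** Augmented Lagrangians, Equality constraints, Global optimization, Information-based complexity, Sard's theorem

## 1. Introduction

Augmented Lagrangians close the duality gap for a very broad class of nonconvex problems (see [5, 7] and references therein). The optimal value can therefore be approached by unconstrained minimization. Gasimov and Rubinov [7] developed this idea for problems with a single constraint. They used the augmenting functions $|z|^k$, $0<k\le1$, and suggested solving the subproblems by Lipschitz global optimization. Zero duality gap theorems do not say how much work such a scheme needs, whether another scheme needs less, or whether many constraints are really no harder than one.

The classical complexity theory concerns a different task. If the constraints may be violated by $\varepsilon$, then about $\varepsilon^{-n/s}$ evaluations are necessary and sufficient for data of smoothness $s$ in $n$ variables (see [11, 15], and [1] for level sets). The value of the relaxed problem, however, can be far from the true optimal value [14]. Convergent upper bounds for the true value under equality constraints were constructed in [6] under regularity assumptions. We know of no matching complexity bounds without such assumptions.

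For a fixed right-hand side no uniform bound exists. We therefore keep the worst case over the functions and, in the spirit of smoothed analysis [13], take the right-hand side at random. This is the canonical perturbation on which augmented Lagrangian duality is built. In this model inequality constraints cost no more, in order, than unconstrained minimization (Remark 2.1).

We show that equality constraints behave quite differently. Suppose that there are $m<n$ of them, of smoothness $s$, and that the objective has smoothness $t$, where $1\le t\le s$. For a small fixed probability of failure, the number of evaluations has the following order.

| Constraints | Number of evaluations |
|---|---|
| $m=1$ | $\varepsilon^{-(n-1)/t}+\varepsilon^{-n(n-s)/(st)}$ |
| $m\ge2$, $\ 2s\ge n-m+2$ | $\varepsilon^{-(n-m)/t}$ |
| $m\ge2$, $\ 2s<n-m+2$ | no method exists |

Thus a single constraint can always be handled, but for fixed smoothness the exponent is quadratic in the dimension. Several constraints can be handled exactly when their smoothness is at least $(n-m+2)/2$, about half of the $n-m+1$ required by Sard's theorem. For Lipschitz data and a single constraint, the scheme suggested in [7], an augmented Lagrangian combined with a Lipschitz solver, is optimal when its parameter is properly chosen. All upper bounds are attained by deterministic methods, and all lower bounds hold for randomized methods. Only evaluations are counted, and the constants depend on the dimension.

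Our hard problems adapt the constructions of Whitney [16] and Kaufman [8]. Subdivision with local polynomial models is a standard device, used for example in [1]. We count components of sublevel sets by Yomdin's method [17, 18]; related counts appear in [3].

Sections 3 and 4 contain the negative results. Sections 5 and 6 give algorithms for a single constraint, and Section 7 reduces several constraints to one. The results are collected in Section 8.

## 2. Preliminaries

### 2.1. THE PROBLEM AND ITS AUGMENTED LAGRANGIAN

Let $X=[0,1]^n$, and let $|\cdot|$ be the maximum norm. For $s\ge1$ put $j=\lceil s\rceil-1$. We denote by $\|\varphi\|_s$ the largest of the uniform norms of the partial derivatives of $\varphi$ of orders $0,\dots,j$ and the $(s-j)$-Hölder constants of those of order $j$. Thus $s=1$ corresponds to Lipschitz functions and $s=2$ to functions with a Lipschitz gradient.

Throughout, $1\le m<n$ and $1\le t\le s$. Let $\mathcal F$ be the set of pairs $f:X\to\mathbb R$, $g:X\to\mathbb R^m$ with $\|f\|_t\le1$ and $\|g\|_s\le1$. We wish to calculate

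$$M(b)=\min\{f(x):x\in X,\ g(x)=b\},$$

where $\min\emptyset=+\infty$. The augmented Lagrangian with a continuous augmenting function $\sigma$, $\sigma(0)=0$, is

$$l_b(x,(y,r))=f(x)+\langle y,g(x)-b\rangle+r\sigma(g(x)-b).$$

Its dual function $q_b(y,r)=\min_{x\in X}l_b(x,(y,r))$ satisfies $q_b\le M(b)$.

A *dyadic number* is a number $2^{-j}$, $j\ge0$. To *split* a cube is to divide it into $2^n$ equal closed cubes, and *dyadic cubes* are obtained from $X$ by repeated splitting. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n,m,s,t$.

### 2.2. METHODS AND THEIR COMPLEXITY

A *method* receives $b$ and a random seed. It evaluates $(f,g)$ at adaptively chosen points of $X$ and, if it stops, returns $\hat M\in\mathbb R\cup\{+\infty\}$. Its rules are assumed measurable. The answer is *correct to within $\varepsilon$* if $|\hat M-M(b)|\le\varepsilon$ or $\hat M=M(b)=+\infty$.

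Let $b$ be uniformly distributed in $[-1,1]^m$. An *$(\varepsilon,\delta)$-method* is one that, for every $(f,g)\in\mathcal F$, stops with an answer correct to within $\varepsilon$ with probability at least $1-\delta$. Let $N(\varepsilon,\delta)$ be the least $N$ such that some $(\varepsilon,\delta)$-method never uses more than $N$ evaluations. For upper bounds it suffices to bound the work on the event of success, since the method can be interrupted otherwise.

If $b$ were fixed, no finite $N$ would exist. A bounded number of evaluations cannot distinguish a constant very close to $b$ from the same constant with a narrow bump reaching $b$.

REMARK 2.1. Suppose that the constraints are $g(x)\le b$, and let $\mathbf 1=(1,\dots,1)$. With $O(\varepsilon^{-n/t}+\eta^{-n/s})$ evaluations we obtain approximations $\tilde f,\tilde g$ with uniform errors $\varepsilon/2$ and $\eta$. The infimum of $\tilde f$ subject to $\tilde g\le b+\eta\mathbf 1$ lies between $M(b+2\eta\mathbf 1)-\varepsilon/2$ and $M(b)+\varepsilon/2$. The function $V=\min(M,2)$ is bounded and monotone along lines parallel to $\mathbf 1$, so the mean of $V(b)-V(b+2\eta\mathbf 1)$ is $O(\eta)$. Taking $\eta=c\varepsilon\delta$, we see that $O(\varepsilon^{-n/t})$ evaluations suffice for fixed $\delta$. The same monotonicity underlies Clarke's generic calmness theorem [4]. It is absent for equalities.

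### 2.3. TWO KNOWN RESULTS

LEMMA 2.1 ([9, 17, 18]). *Let $P$ be a polynomial on a cube $Q\subset\mathbb R^p$ of side $R$. The following hold with $C$ depending only on $p$ and the degree.*

(1) *Each set $\{x\in Q:P(x)\le\tau\}$ has at most $C$ connected components.*

(2) *If $P\not\equiv v$ and $0<\rho\le R$, then $\{x\in Q:P(x)=v\}$ can be covered by $C(R/\rho)^{p-1}$ cubes of side $\rho$.*

(3) *The set $\{P(x):x\in Q,\ |\nabla P(x)|\le\lambda\}$ can be covered by $C$ intervals of length $\lambda R$.*

The next statement is a special case of Moreira's form of Sard's theorem [10]; see also [2].

LEMMA 2.2. *Let $p\ge m\ge2$, $s>1$ and $2s\ge p-m+2$. Let $G$ map an open cube in $\mathbb R^p$ to $\mathbb R^m$, with $\|G\|_s<\infty$. Then the image of $\{x:\operatorname{rank}DG(x)\le m-2\}$ has Lebesgue measure zero.*

## 3. Lower Bounds

We start with a standard indistinguishability argument.

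LEMMA 3.1. *Let $(f_\nu,g_\nu)\in\mathcal F$, $\nu=0,\dots,T$, have optimal values $M_\nu$. Assume that for $\nu\ge1$ the pair $(f_\nu,g_\nu)$ coincides with $(f_0,g_0)$ outside a closed set $D_\nu$, and that these sets are disjoint. Assume also that $M_0(b)>M_\nu(b)+2\varepsilon$ for all $\nu\ge1$ and all $b$ in a set $E$ of probability at least $4\delta$. Then $N(\varepsilon,\delta)\ge T/2$.*

*Proof.* Take an $(\varepsilon,\delta)$-method with at most $N$ evaluations, and let $e_\nu$ be the indicator of its failure on $(f_\nu,g_\nu)$. Fix $b\in E$ and the seed. The run on $(f_0,g_0)$ meets at most $N$ of the sets $D_\nu$. For every other $\nu$ the method gives the same answer on $(f_\nu,g_\nu)$, and this answer cannot be correct for both pairs. Hence $e_0+T^{-1}\sum_{\nu\ge1}e_\nu\ge1-N/T$. Taking expectations, we get $2\delta\ge4\delta(1-N/T)$. □

For a cube $Q$ of side $\rho\le1$, let $\varphi_Q$ be a scaled copy of a fixed smooth bump. It takes values in $[0,1]$, is supported in the interior of $Q$, and equals $1$ on the concentric cube $\frac12Q$. Any sum of such functions over nonoverlapping cubes of side $\rho$ has norm $\|\cdot\|_s$ at most $C\rho^{-s}$, and likewise for $t$.

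PROPOSITION 3.1. *If $\delta\le2^{-m-2}$ and $\varepsilon$ is small, then $N(\varepsilon,\delta)\ge c\,\varepsilon^{-(n-m)/t}$.*

*Proof.* Let $g_\nu(x)=(x_1,\dots,x_m)$ for all $\nu$, let $f_0=0$, and let $E=[0,1]^m$. Choose $T\ge c\,\varepsilon^{-(n-m)/t}$ nonoverlapping cubes $Q_\nu\subset[0,1]^{n-m}$ of side $C\varepsilon^{1/t}$. Put $f_\nu(x)=-3\varepsilon\varphi_{Q_\nu}(x_{m+1},\dots,x_n)$ and apply Lemma 3.1. □

The other lower bounds use a tree of cubes. Fix integers $p\ge1$ and $B\ge2$. The cube of level $0$ is $[0,1]^p$. Divide each cube of level $j-1$ into $B^p$ equal cells, and shrink each cell about its centre by the factor $1-(j+1)^{-2}$. The resulting closed cubes are its *children*, and they have level $j$. The product of all the shrinking factors is $1/2$, so a cube of level $j$ has side between $B^{-j}/2$ and $B^{-j}$.

For a cube $Q$ of level $j\ge1$, choose a smooth $\psi_Q$ with values in $[0,1]$ that equals $1$ on $Q$ and is supported in the interior of its cell. We can arrange that its derivatives of order $i\le\lceil s\rceil$ are bounded by $C((j+1)^2B^j)^i$.

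LEMMA 3.2. *Let $L>B^s$, and let $|v_Q|\le L^{1-j}$ for every cube $Q$ of level $j\ge1$. Then $\|\sum_Qv_Q\psi_Q\|_s$ is bounded by a constant depending only on $p,B,L,s$.*

*Proof.* The terms of level $j$ have disjoint supports, so their sum has norm at most $CL^{1-j}(j+1)^{2s}B^{js}$. These bounds are summable. □

THEOREM 3.1. *Let $m=1$ and $s<n$. For all sufficiently small $\varepsilon$ and $\delta$,*

$$N(\varepsilon,\delta)\ge c\,\delta^{-n/s}\varepsilon^{-n(n-s)/(st)}.$$

*Proof.* Take $p=n$, $B=2$ and $L=2^n$. Number the children of each cube by $0,\dots,L-1$, and put $v_Q=aL^{-j}$ if $Q$ has level $j$ and number $a$. Let $g_0=c_0\sum v_Q\psi_Q$, where the sum is over levels $1,\dots,J$. By Lemma 3.2 we can choose $c_0\in(0,1)$, independent of $J$, so that $\|g_0\|_s\le1/2$.

There are $K=2^{nJ}$ cubes of level $J$. They can be listed as $Q_0,\dots,Q_{K-1}$ so that $g_0=c_0i/K$ on $Q_i$. All our problems have the objective

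$$f=-3\varepsilon\sum_i\varphi_{Q_i}.$$

Since $\|f\|_t\le C\varepsilon2^{Jt}$, we can choose $J\ge1$ with $\|f\|_t\le1$ and $2^J\ge c\,\varepsilon^{-1/t}$.

Assume that $16\delta<c_0$, and put

$$\eta=\frac{16\delta}K,\qquad E=\bigcup_{i=0}^{K-2}\Big(\frac{c_0i}K,\ \frac{c_0i}K+\eta\Big].$$

The probability of $E$ is $(K-1)\eta/2\ge4\delta$. For $b\in E$ the equation $g_0(x)=b$ has solutions, and none of them lies in a cube $Q_i$. So $M_0(b)=0$.

Let $\rho=C\eta^{1/s}$ with $C$ large. Since $s<n$, we have $\rho\le2^{-J-2}$ when $\delta$ is small. Hence each $\frac12Q_i$ contains nonoverlapping cubes $Q_{i,1},\dots,Q_{i,T}$ of side $\rho$, where

$$T\ge c(2^{-J}/\rho)^n\ge c\,\delta^{-n/s}2^{Jn(n-s)/s}.$$

Put $g_\nu=g_0+\eta\sum_i\varphi_{Q_{i,\nu}}$. Then $\|g_\nu\|_s\le1$. Each $b\in E$ is a value of $g_\nu$ on some $Q_{i,\nu}$, so $M_\nu(b)=-3\varepsilon$. It remains to apply Lemma 3.1. □

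## 4. Unsolvability of Problems with Several Constraints

THEOREM 4.1. *Let $m\ge2$ and $2s<n-m+2$. There is $\delta_0>0$ such that no $(\varepsilon,\delta_0)$-method exists for any $\varepsilon$, even if the number of evaluations is not bounded in advance.*

*Proof.* Let $f=0$ and $p=n-m+2$. Write $x=(u,w)$ with $u\in[0,1]^{m-2}$ and $w\in[0,1]^p$. Since $2s<p$, there are integers $B,L$ with $B^s<L$ and $2L^2<B^p$.

Among the children of each cube in the tree, select $L^2$ *of type* $0$ and $L^2$ others *of type* $1$. Label the children of each type bijectively by the vectors $a\in\{0,\dots,L-1\}^2$. Put $v_Q=aL^{-j}$ if $Q$ has level $j$ and label $a$.

For $\omega\in\{0,1\}^{\mathbb N}$, let $\mathcal T_j(\omega)$ be the set of cubes of level $j$ reached by taking a child of type $\omega_i$ at each step $i\le j$. Let $K_j(\omega)$ be their union, and let $K(\omega)=\bigcap_jK_j(\omega)$. The sets $K(\omega)$ are pairwise disjoint. For $1\le J\le\infty$ define

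$$g_{\omega,J}(u,w)=\Big(u,\ c_0\sum_{j=1}^J\ \sum_{Q\in\mathcal T_j(\omega)}v_Q\psi_Q(w)\Big).$$

By Lemma 3.2 we can fix $c_0\in(0,1)$ so that all these maps have norm at most $1$. They have three properties.

(a) The image of $g_{\omega,\infty}$ contains $E=[0,1]^{m-2}\times[0,c_0]^2$. Indeed, the base $L$ digits of a point of $[0,1]^2$ select a nested sequence of cubes. The double sum equals the given point at their intersection.

(b) For finite $J$ the image of $g_{\omega,J}$ has measure zero. Indeed, on $K_{j-1}(\omega)\setminus K_j(\omega)$ with $j\le J$, the terms of level below $j$ take finitely many values, those of level above $j$ vanish, and at each point at most one term of level $j$ is nonzero. On $K_J(\omega)$ the sum takes finitely many values. So its range lies in finitely many segments.

(c) If $w\notin K_J(\omega)$, then $g_{\omega,J}=g_{\omega,\infty}$ near $(u,w)$.

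Consider an $(\varepsilon,\delta)$-method, and fix $b$ and the seed. The maps $g_{\omega,J}$ with finite $J$ form a countable family. The points evaluated in the runs on all of them therefore form a countable set $Y$. For all but countably many $\omega$, no point $(u,w)\in Y$ has $w\in K(\omega)$. Fix such an $\omega$.

Call the choice of a point, or of the final answer, a *move*. We claim that the first $i$ moves on $g_{\omega,\infty}$ are also the first $i$ moves on $g_{\omega,J}$ for all large $J$. This is clear for $i=1$. If it holds for $i$, then the points chosen so far belong to $Y$, so their $w$-components lie outside $K_J(\omega)$ for large $J$. By (c) the responses agree, and so does the next move. Consequently, if the run on $g_{\omega,\infty}$ stops, then the runs on $g_{\omega,J}$ give the same answer for all large $J$.

Now choose $\omega$ by independent fair coin tosses, and let $\pi>0$ be the probability of $E$. By (a), the run on $g_{\omega,\infty}$ returns a finite answer with probability at least $\pi-\delta$. By Fatou's lemma,

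$$\liminf_{J\to\infty}\ \Pr(\text{the run on }g_{\omega,J}\text{ returns a finite answer})\ge\pi-\delta.$$

By (b), such an answer is almost surely wrong. Hence $\delta\ge\pi-\delta$, and we may take $\delta_0=\pi/3$. □

REMARK 4.1. The obstacle is not only the detection of infeasibility. There is an unused cube $Q^*$ of level $1$. Add to the double sum a fixed smooth map supported in $Q^*$ whose range contains $[0,1]^2$, decrease $c_0$ if necessary, and take $f=c\,\psi_{Q^*}(w)$. For almost all $b\in E$ the optimal value is now $c$ when $J$ is finite and $0$ when $J=\infty$. The same proof applies for $\varepsilon<c/2$.

REMARK 4.2. The proofs in Sections 3 and 4 remain valid if an evaluation also returns all derivatives that exist at the point.

## 5. Augmented Lagrangians for Lipschitz Problems with a Single Constraint

In this section $m=s=t=1$. We show that the bound of Theorem 3.1 is attained by one unconstrained minimization of an augmented Lagrangian.

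Let $\sigma(z)=|z|^k$ with $1/n<k\le1$. The case $k=1$ is the sharp Lagrangian. Constants may now depend on $k$. Fix $\delta\in(0,1)$ and a dyadic $h\le1/8$, and put

$$r=C_0\,\delta^{-k}h^{1-nk},\qquad \rho_*=(h/r)^{1/k}=C_0^{-1/k}\delta h^n,$$

where $C_0\ge1$ is a sufficiently large constant.

LEMMA 5.1. *For all $b$ outside a set of probability at most $\delta/2$,*

$$q_b(0,r)\ge\min(M(b),2)-h.\tag{5.1}$$

*Proof.* Exclude $b$ if, for some dyadic cube $Q$ of side $R\ge h$, it lies within $(4R/r)^{1/k}$ of an endpoint of the interval $g(Q)$. Since $1/k<n$, the excluded set has measure at most

$$\sum_R4R^{-n}(4R/r)^{1/k}\le Cr^{-1/k}h^{1/k-n}\le\delta.$$

Take any other $b$ and any $x\in X$, and put $P=r|g(x)-b|^k$. If $P\ge3$, then $f(x)+P\ge2$. Otherwise let $R$ be the least dyadic number with $R\ge h$ and $4R\ge P$, so that $R\le h+P$. Let $Q\ni x$ be a dyadic cube of side $R$. We have $b\in g(Q)$, since otherwise an endpoint of $g(Q)$ would lie between $g(x)$ and $b$, and $b$ would have been excluded. Hence $M(b)\le f(x)+R\le f(x)+P+h$. □

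We minimize $l_b(\cdot,(0,2r))$ by the usual Lipschitz branch-and-bound method, which goes back to [12]. For a cube $S$ with centre $x_S$ and side $\rho$, a lower bound for this function on $S$ is

$$\beta(S)=f(x_S)-\rho+2r\max(z_S-\rho,0)^k,\qquad z_S=|g(x_S)-b|.$$

ALGORITHM 5.1. *Initialization Step.* Start with the partition $\{X\}$.

*Main Step.* Choose a cube $S$ of the partition with the least $\beta(S)$. If $\beta(S)>1$, return $+\infty$. Otherwise, if the side of $S$ is at most $\rho_*$, return $\beta(S)$. Otherwise split $S$ and repeat.

THEOREM 5.1. *Let $m=s=t=1$. With probability at least $1-\delta$, Algorithm 5.1 returns an answer correct to within $4h$ after at most $C\delta^{-n}h^{-n(n-1)}$ evaluations.*

*Proof.* Let $b$ satisfy (5.1). By weak duality the chosen cube always has $\beta(S)\le M(b)$. A finite $M(b)$ is at most $1$, so the answer $+\infty$ is correct whenever it is given.

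Since $\max(z-\rho,0)^k\ge z^k-\rho^k$ and $\rho\le r\rho^k$, it follows from (5.1) that

$$\beta(S)\ge\min(M(b),2)-h+rz_S^k-3r\rho^k.\tag{5.2}$$

If $\beta(S)$ is returned, then $r\rho^k\le h$, and so $1\ge\beta(S)\ge\min(M(b),2)-4h$. Thus $M(b)$ is finite and the answer is correct.

If $S$ is split, then $\beta(S)\le\min(M(b),2)$ and $h<r\rho^k$. Now (5.2) gives $z_S\le4^{1/k}\rho$, which for a given $S$ has probability at most $C\rho$. So the expected number of splits on the event (5.1) is at most

$$C\sum_{\rho>\rho_*}\rho^{1-n}\le C(\delta h^n)^{1-n}.$$

Markov's inequality, with failure probability $\delta/2$, completes the proof. □

## 6. An Algorithm for a Single Constraint of Arbitrary Smoothness

Let $m=1$. For smooth data we let the feasibility tolerance vary from place to place. It will depend on the depth of the nearby component of a sublevel set of $f$.

With Section 7 in mind, we work in a slightly more general setting. Let $A\ge1$, $\|f\|_t\le A$ and $\|g\|_s\le A$. Assume that each dyadic cube $S$ of side $\rho$ has *models* $F_S,G_S$. These are polynomials of degree at most $A$, independent of $b$, such that

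$$|f-F_S|\le A\rho^t,\qquad|g-G_S|\le A\rho^s\qquad\text{on }S.\tag{6.1}$$

For $(f,g)\in\mathcal F$, tensor product interpolation on a fixed grid scaled to $S$ gives models with a bounded number of evaluations. Constants in this section may depend on $A$.

Fix $\delta\in(0,1)$ and a dyadic $h\le1/2$, and put $\theta=Ah^t$. The letter $R$ denotes a dyadic number in $[h,1]$.

LEMMA 6.1. *Let $Q$ be a dyadic cube of side $R$. From $F_Q$ one can construct a union $I_Q$ of at most $C$ intervals, each of length at most $CR^t$, with the following properties.*

(1) *$I_Q$ contains every number within $(2^{t+1}+1)AR^t$ of a local minimum value of $f|_Q$.*

(2) *If $S$ runs over the dyadic subcubes of $Q$ of side $\rho$, then*

$$\sum_S\operatorname{mes}(f(S)\cap I_Q)\le CR^t(R/\rho)^{n-1}.$$

*Proof.* Let $P$ be the Taylor polynomial of $f$ of degree $\lceil t\rceil-1$ at the centre of $Q$. On $Q$ the function $f-P$ is bounded by $CR^t$ and has Lipschitz constant at most $CR^{t-1}$. By (6.1) and the equivalence of norms on polynomials of bounded degree, the same holds for $P-F_Q$. Hence

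$$f-F_Q\ \text{ has Lipschitz constant at most }CR^{t-1}\text{ on }Q.\tag{6.2}$$

(1) If $t=1$, take an interval of length $CR$ centred at the value of $F_Q$ at the centre of $Q$. Let $t>1$. A local minimizer of $f|_Q$ is a vertex, or a critical point of $f$ on the relative interior of a face of $Q$, possibly $Q$ itself. By (6.2), the gradient of $F_Q$ along that face is at most $CR^{t-1}$ there. Apply Lemma 2.1(3) to every face, add the values at the vertices, and enlarge the resulting intervals by $CR^t$.

(2) By (6.1) and (6.2), on $S$ we have $|f-F_Q-c_S|\le C\rho R^{t-1}$ for a constant $c_S$ with $|c_S|\le AR^t$. Let $I'$ be the $AR^t$-neighbourhood of $I_Q$. Since $F_Q(S)$ is an interval,

$$\operatorname{mes}(f(S)\cap I_Q)\le\operatorname{mes}(F_Q(S)\cap I')+C\rho R^{t-1}.$$

The last terms add up to $CR^t(R/\rho)^{n-1}$. The first terms add up to $\int_{I'}\#\{S:v\in F_Q(S)\}\,dv$, which has the same bound by Lemma 2.1(2). □

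A *well of size $R$* is a pair $(\tau,Z)$, where $\tau\in\theta\mathbb Z$ and $Z$ is a connected component of $\{x\in X:f(x)\le\tau\}$, such that

$$2AR^t\le\tau-\min_Zf<2A(2R)^t.$$

Note that $Z$ is compact, and that it contains a neighbourhood in $X$ of each of its points at which $f<\tau$.

Every $x\in X$ has *its own well*. Take the least $\tau\in\theta\mathbb Z$ with $\tau\ge f(x)+2\theta$, and the component $Z$ containing $x$. Then $2Ah^t\le\tau-\min_Zf\le2A+3\theta<4A$, so this well has some size $R\in[h,1]$.

LEMMA 6.2. *There are at most $Ch^{-t}R^{t-n}$ wells of size $R$.*

*Proof.* Let $(\tau,Z)$ be such a well, let $z$ minimize $f$ on $Z$, and choose a dyadic cube $Q\ni z$ of side $R$. There are $R^{-n}$ choices for $Q$. The point $z$ is a local minimizer of $f$, so $\tau\in I_Q$. This leaves at most $C(R/h)^t$ choices for $\tau$.

By (6.1), $z$ belongs to the set $\{x\in Q:F_Q(x)\le\tau-AR^t\}$, and $f\le\tau$ on this set. Its component containing $z$ therefore lies in $Z$ and determines $Z$. By Lemma 2.1(1) there are at most $C$ such components. □

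Define the tolerances

$$\eta_R=c_1\delta h^tR^{n-t}\big(R^\gamma+(h/R)^\gamma\big).$$

The small constant $\gamma=\gamma(n,s,t)>0$ is fixed in the proof of Theorem 6.1. Call $b$ *good* if, for every $R$ and every well $(\tau,Z)$ of size $R$, both endpoints of the interval $g(Z)$ are farther than $\eta_R$ from $b$. The sum of $R^\gamma+(h/R)^\gamma$ over $R$ is bounded. So by Lemma 6.2 we can fix $c_1>0$ such that $b$ is good with probability at least $1-\delta/2$.

ALGORITHM 6.1. *Initialization Step.* Put $X$ on a list.

*Main Step.* While the list is not empty, remove a cube $S$ from it and construct its models. Let $\rho$ be its side and let $e=A\rho^s$. If $S$ is split, its subcubes are put on the list.

(1) If the set $\{x\in S:|G_S(x)-b|\le e\}$ is empty, discard $S$. If it is nonempty and $\rho>h$, split $S$. Otherwise go to (2).

(2) Let $x_S$ minimize $F_S$ on this set, and put $v_S=F_S(x_S)$. Let $\tau_S$ be the least element of $\theta\mathbb Z$ with $\tau_S\ge v_S$. Let $Y_S$ be the component of $\{x\in S:F_S(x)\le\tau_S\}$ containing $x_S$. If $G_S(Y_S)\supset[b-e,b+e]$, accept $S$. Otherwise go to (3).

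(3) If some dyadic cube $Q\supset S$ of side $R\ge h$ satisfies $v_S\in I_Q$ and $2e>\eta_R$, split $S$. Otherwise accept $S$.

When the list is empty, return the least $v_S$ over the accepted cubes, or $+\infty$ if there are none.

The algorithm stops because $\min_R\eta_R>0$. All its choices can be made semialgebraic in $b$ and in the coefficients of the models, so they are measurable.

PROPOSITION 6.1. *If $b$ is good, the answer $\hat M$ of Algorithm 6.1 is correct to within $4\theta$.*

*Proof.* A cube containing a feasible point $x$ is never discarded. So $x$ lies in an accepted cube $S$, and $v_S\le F_S(x)\le f(x)+\theta$. Thus $\hat M\le M(b)+\theta$. It remains to show that $M(b)\le v_S+4\theta$ for every accepted $S$.

Suppose that $S$ is accepted in step (2). On the connected set $Y_S$ the function $g$ takes a value $\le b$ and a value $\ge b$. Hence $Y_S$ contains a feasible point, and $M(b)\le\tau_S+\theta\le v_S+2\theta$.

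Suppose that $S$ is accepted in step (3). Let $(\tau,Z)$ be the well of $x_S$, let $R$ be its size, and let $Q\supset S$ be the dyadic cube of side $R$. Let $z$ minimize $f$ on $Z\cap Q$. Since $f(z)\le f(x_S)<\tau$, the point $z$ is a local minimizer of $f|_Q$. Also $|v_S-f(z)|\le\theta+2A(2R)^t$, so $v_S\in I_Q$ by Lemma 6.1(1).

Since $S$ was not split, we have $|g(x_S)-b|\le2e\le\eta_R$. As $g(x_S)\in g(Z)$ and $b$ is good, this forces $b\in g(Z)$. Therefore $M(b)\le\tau\le f(x_S)+3\theta\le v_S+4\theta$. □

THEOREM 6.1. *Let $\kappa=\max(n-1,\,n(n-s)/s)$. With probability at least $1-\delta$, Algorithm 6.1 returns an answer correct to within $4Ah^t$ and examines at most $C(\delta)h^{-\kappa}$ cubes. If $s<n$, one can take $C(\delta)=C\delta^{-n/s}$.*

*Proof.* We estimate the expected number of splits. A cube of side $\rho>h$ is split only if $b$ is within $2e$ of $g(S)$, which has probability at most $C\rho$. Such cubes contribute at most $Ch^{1-n}$.

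Now fix dyadic cubes $S\subset Q$ of sides $\rho\le h\le R$, and suppose that $S$ is split in step (3) because of $Q$. The interval $G_S(Y_S)$ meets $[b-e,b+e]$ but does not contain it. So $b$ is within $e$ of an endpoint of $G_S(Y_S)$.

The level $\tau_S$ is within $2\theta$ both of the interval $f(S)$ and of one of the intervals forming $I_Q$. By Lemma 2.1(1), as $b$ varies there are thus at most $C(1+\operatorname{mes}(f(S)\cap I_Q)/\theta)$ possible sets $Y_S$. The probability of this split is therefore at most

$$C\rho^s\big(1+h^{-t}\operatorname{mes}(f(S)\cap I_Q)\big).$$

Sum over $S$ and $Q$ and use Lemma 6.1(2). The expected number of splits in step (3) is at most $C(\Sigma_1+\Sigma_2)$, where

$$\Sigma_1=\sum_R\sum_\rho\rho^{s-n},\qquad \Sigma_2=\sum_R\sum_\rho\rho^{s+1-n}R^{t-1}h^{-t}.$$

The inner sums are over dyadic $\rho\le h$ with $2A\rho^s>\eta_R$.

*The sum $\Sigma_1$.* If $s\ge n$, it has $O(\log^2(1/(\delta h)))$ terms, each at most $1$, so $\Sigma_1\le C(\delta)h^{1-n}$. If $s<n$, we require $\gamma<n-s$. Then $n-t-\gamma>0$ and $\eta_R\ge c_1\delta h^n(R/h)^{n-t-\gamma}$. Hence

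$$\Sigma_1\le C\sum_R\eta_R^{1-n/s}\le C(\delta h^n)^{1-n/s}\le C\delta^{1-n/s}h^{-\kappa}.$$

*The sum $\Sigma_2$.* Put $\alpha=\max(n-1-s,\gamma)>0$. Since $h^{s-t}\le R^{s-t}$, each term is at most $h^{1-n}(h/\rho)^\alpha R^{s-1}$. For the same reason,

$$(h/\rho)^s\le Ch^s/\eta_R\le C\delta^{-1}R^{s-n-\gamma}.$$

Summing over $\rho$, we obtain

$$\Sigma_2\le C\delta^{-\alpha/s}h^{1-n}\sum_RR^\mu,\qquad \mu=s-1-\frac{\alpha(n-s+\gamma)}s.$$

As $\gamma\to0$, the number $\mu$ tends to $s-1$ if $s\ge n-1$, and to $(n-1)(2s-n)/s$ if $s\le n-1$. We consider two cases.

(1) $2s>n$. The limit is positive, so $\sum_RR^\mu\le C$ for small $\gamma$.

(2) $2s\le n$. Then $s\le n-1$, and $h^{1-n}\sum_RR^\mu\le Ch^{1-n+\min(\mu,0)}\log(1/h)$. The exponent of $h$ tends to $-(n-1)(n-s)/s$, which is strictly greater than $-n(n-s)/s$.

In both cases a sufficiently small $\gamma$ gives $\Sigma_2\le C\delta^{-\alpha/s}h^{-\kappa}$. If $s<n$, then $\alpha\le n-s$, so the total expected number of splits is at most $C\delta^{1-n/s}h^{-\kappa}$. If $s\ge n$, it is at most $C(\delta)h^{-\kappa}$. Now apply Proposition 6.1 and Markov's inequality with failure probability $\delta/2$. □

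## 7. Reduction to a Single Constraint

The system $g(x)=b$ is equivalent to the single constraint $|g(x)-b|=0$. This does not help here, because the new right-hand side is not random. It is the least possible value of the constraint function, and such endpoints are exactly what Sections 5 and 6 exclude. Instead we eliminate $m-1$ constraints locally and keep the remaining one, whose right-hand side is still random.

Assume that $m\ge2$ and $2s\ge n-m+2$, so that $s>1$. Put $d=n-m+1$. The set $\mathcal G=\{g:\|g\|_s\le1\}$ is compact in the $C^1$ metric by the Arzelà–Ascoli theorem.

A *chart* consists of the following data:

- a choice of one constraint, written $g=(g',g'')$ and $b=(b',b'')$ with $g''$ and $b''$ scalar;
- a splitting of the coordinates $x=(u,w)\in\mathbb R^{m-1}\times\mathbb R^d$;
- a product $U\times W\subset X$ of closed cubes, where $U=\{u:|u-u_0|\le a\}$;
- an invertible matrix $\Lambda$ of order $m-1$.

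The chart is *valid* for $(g,b)$ if

$$\|I-\Lambda D_ug'\|<\tfrac12\ \text{ on }U\times W,\qquad|\Lambda(g'(u_0,w)-b')|<\tfrac a2\ \text{ on }W.\tag{7.1}$$

Here $\|\cdot\|$ is the operator norm. An *atlas* is a finite, possibly empty, set of charts. It is valid if all its charts are valid and the interiors, relative to $X$, of the sets $U\times W$ cover $g^{-1}(b)$. Since $X$ is compact, the validity of a given atlas is an open condition on $(g,b)\in\mathcal G\times\mathbb R^m$.

LEMMA 7.1. *For each $\delta>0$ there are a finite list of atlases and a finite set of evaluation points with the following property. For every $g\in\mathcal G$, from $b$ and the values of $g$ at these points one can select an atlas from the list that is valid with probability at least $1-\delta/2$.*

*Proof.* We first show that for each $g\in\mathcal G$ almost every $b$ has a valid atlas. Consider the relatively open faces $\Gamma$ of $X$, including its interior. If $\dim\Gamma<m$, then $g(\Gamma)$ has measure zero. To the other faces we apply Lemma 2.2. It follows that, for almost every $b$, at each $x\in g^{-1}(b)$ the derivative of $g$ along the face containing $x$ has rank at least $m-1$.

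At such a point choose $g'$, and coordinates $u$ that are free on the face, so that $D_ug'(x)$ is invertible. Write $x=(u_0,w_0)$ and put $\Lambda=D_ug'(x)^{-1}$. Take $a$ small. Then take a much smaller cube $W\subset[0,1]^d$ that is a relative neighbourhood of $w_0$. This gives (7.1), and finitely many such charts cover $g^{-1}(b)$.

Now fix $g_0\in\mathcal G$. Choose a compact set $E(g_0)$ of probability at least $1-\delta/2$, each point of which has a valid atlas for $g_0$. By openness and compactness there are $\lambda(g_0)>0$ and a Borel assignment of finitely many atlases to the points $b\in E(g_0)$, such that the assigned atlas is valid for $(g,b)$ whenever $\|g-g_0\|_{C^1}<\lambda(g_0)$.

Cover $\mathcal G$ by finitely many open balls with centres $g_i$ and radii $\lambda(g_i)/2$. Let $\lambda_*$ be the least of these radii. By compactness there is a finite grid such that any two elements of $\mathcal G$ that agree on it are at $C^1$ distance less than $\lambda_*$.

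Evaluate $g$ on this grid. Take the first $i$ whose ball contains an element of $\mathcal G$ with the observed values. Then $\|g-g_i\|_{C^1}<\lambda(g_i)$, and $i$ does not depend on $b$. If $b\in E(g_i)$, select the atlas assigned to $b$. □

THEOREM 7.1. *If $m\ge2$ and $2s\ge n-m+2$, then $N(\varepsilon,\delta)\le C(\delta)\varepsilon^{-(n-m)/t}$ for all $\varepsilon,\delta\in(0,1)$.*

*Proof.* Consider a valid chart from the list of Lemma 7.1. Constants may now depend on this finite list, and hence on $\delta$. By (7.1), for each $w\in W$ the map

$$u\mapsto u-\Lambda(g'(u,w)-b')\tag{7.2}$$

is a contraction of $U$ into its interior with ratio $1/2$. Its fixed point $\phi(w)$ is the unique solution of $g'(u,w)=b'$ in $U$. We have $D\phi=-(D_ug')^{-1}D_wg'$ and $\|(D_ug')^{-1}\|\le2\|\Lambda\|$. Successive differentiation gives $\|\phi\|_s\le C$. So the functions

$$\bar f(w)=f(\phi(w),w),\qquad \bar g(w)=g''(\phi(w),w)$$

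satisfy $\|\bar f\|_t\le C$ and $\|\bar g\|_s\le C$. If the atlas is valid, then $M(b)$ is the least, over its charts, of the values of the single-constrained problems

$$\text{minimize }\bar f(w)\ \text{ subject to }\ w\in W,\ \bar g(w)=b''.\tag{7.3}$$

Identify $W$ with $[0,1]^d$. We show that models for (7.3) cost a bounded number of evaluations per cube. Let $S$ be a dyadic cube of side $\rho$. Suppose that at each interpolation node $w$ of $S$ we know a point $\tilde u\in U$ with $|\tilde u-\phi(w)|\le\rho^s$. Interpolate the values $\tilde u$, $f(\tilde u,w)$ and $g''(\tilde u,w)$. We obtain a polynomial map $\Phi_S$ with $|\Phi_S-\phi|\le A\rho^s$ on $S$, and models of $\bar f,\bar g$ satisfying (6.1). The constant $A$ is independent of $S$.

For the initial cube we can take $\tilde u=u_0$. For any other cube, start from the value at $w$ of the map $\Phi$ of its parent, projected onto $U$. The error is at most $A(2\rho)^s$. Hence $\lceil\log_2(2^sA)\rceil$ steps of (7.2), each costing one evaluation, give the required $\tilde u$. These models depend on $b'$ but not on $b''$.

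Let $H\ge1$ bound the total number of charts in the list. For each chart of the selected atlas, apply Algorithm 6.1 to (7.3) with accuracy $\varepsilon$ and failure probability $\delta/(2H)$. Return the least answer. The validity of a chart does not involve $b''$. So by Theorem 6.1 and Fubini's theorem, the probability that a given chart is valid and its run fails is at most $\delta/(2H)$. Together with Lemma 7.1, this bounds the total probability of failure by $\delta$.

Finally, $2s\ge d+1$ implies

$$\frac{d(d-s)}s\le\frac{d(d-1)}{d+1}<d-1.$$

So the exponent in Theorem 6.1, applied in dimension $d$, is $d-1=n-m$. □

## 8. Complexity of the Optimal Value

We write $\asymp$ for equality up to positive constant factors.

THEOREM 8.1. *Let $1\le m<n$ and $1\le t\le s$. There is $\delta_0>0$ such that the following hold for each fixed $\delta\in(0,\delta_0]$ and all small $\varepsilon$.*

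(1) *If $m=1$, then $N(\varepsilon,\delta)\asymp\varepsilon^{-\kappa/t}$, where $\kappa=\max(n-1,\,n(n-s)/s)$. If in addition $s\le n^2/(2n-1)$, then*

$$N(\varepsilon,\delta)\asymp\delta^{-n/s}\varepsilon^{-n(n-s)/(st)}$$

*with constants independent of $\delta$.*

(2) *If $m\ge2$ and $2s\ge n-m+2$, then $N(\varepsilon,\delta)\asymp\varepsilon^{-(n-m)/t}$.*

(3) *If $m\ge2$ and $2s<n-m+2$, then no $(\varepsilon,\delta)$-method exists.*

*Proof.* (1) Combine Proposition 3.1 and Theorem 3.1 with Theorem 6.1 for $h\asymp\varepsilon^{1/t}$. The condition $s\le n^2/(2n-1)$ implies that $s<n$ and $\kappa=n(n-s)/s$.

(2) Combine Proposition 3.1 and Theorem 7.1.

(3) This follows from Theorem 4.1. □

COROLLARY 8.1. *For Lipschitz data, a single equality constraint, $n\ge2$ and small $\varepsilon,\delta$, we have $N(\varepsilon,\delta)\asymp\delta^{-n}\varepsilon^{-n(n-1)}$. This order is attained by Algorithm 5.1 for every augmenting function $|z|^k$ with $1/n<k\le1$.*

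*Proof.* Apply Theorems 3.1 and 5.1. □

EXAMPLE 8.1. Let $f$ and $g$ have Lipschitz gradients, so that $s=t=2$, and let $\delta$ be small and fixed. Inequality constraints need $O(\varepsilon^{-n/2})$ evaluations by Remark 2.1. One equality constraint needs on the order of $\varepsilon^{-n(n-2)/4}$ evaluations when $n\ge4$. Two equality constraints need on the order of $\varepsilon^{-1}$ evaluations when $n=4$, and admit no method when $n\ge5$.

REMARK 8.1. The constant $C(\delta)$ in Theorem 7.1 comes from a compactness argument, and we have not determined its order. We have also not treated upper bounds for $t>s$, or perturbations of the data other than shifts of the right-hand side.
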